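# When one layer of UnICORNN is enough: a dichotomy for scalar inputs and piecewise smooth activations

Claude

*Autonomous unpublished manuscript*

## Abstract

UnICORNN is a recurrent network of oscillators that do not interact within a layer. Layers are stacked to compensate, and the published universality theorem uses three of them. We determine when one layer with an affine readout suffices. We assume scalar inputs, trainable time steps, a control parameter $\alpha>0$, and a continuous activation that is smooth outside a finite set. For every sequence length $N\ge5$, one layer is universal if and only if the graph of the activation lies on no algebraic curve. In that case, it approximates every continuous causal map from the third step onward, and $m$ neurons achieve error $O(m^{-k/N})$ on $C^k$ targets. Otherwise, a monomial in the last five inputs stays at a fixed positive distance from networks of every width. Thus tanh, sine, GELU and ELU give universality, while ReLU, softsign and rational activations do not.

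## 1. Introduction

Recurrent neural networks (RNNs) with independent neurons are attractive for long sequences, since each neuron can be evaluated on its own. IndRNN (Li et al., 2018) and UnICORNN (Rusch & Mishra, 2021) are built on this principle. The apparent price is expressive power. With a scalar input, a UnICORNN neuron has four parameters however long the sequence is, and an affine readout can only add up the responses of such neurons.

The usual remedy is to let the neurons interact elsewhere. Rusch & Mishra regard one layer as too weak and stack several. Lanthaler et al. (2023) prove universality with three layers of oscillators. For diagonal linear recurrences, Wang & Xue (2023) and Orvieto et al. (2024) obtain universality by mixing the states nonlinearly. These results leave open *whether any interaction between the neurons is needed.*

We answer this question for UnICORNN with $\alpha>0$ and any continuous activation that is smooth outside a finite set. For scalar sequences of length at least five, interaction is needed exactly when the activation satisfies a polynomial equation $Q(t,\sigma(t))=0$. For shallow feedforward networks, in contrast, only polynomial activations fail (Leshno et al., 1993).

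Both directions rest on the derivatives of one neuron with respect to its inputs. For an algebraic activation, a dimension count yields a linear partial differential equation that all neurons obey, and hence a lower bound independent of the width. For any other activation in our class, the derivatives of each order are linearly independent functions of the parameters. The proof of this fact uses the trainable time step, which was introduced in UnICORNN to capture multiple time scales.

## 2. The one-layer RNN

We consider UnICORNN with one layer of $m$ neurons and a general activation $\sigma$,

$$
\begin{aligned}
\mathbf z_n&=\mathbf z_{n-1}-\Delta t\,\hat\sigma(\mathbf c)\odot[\sigma(\mathbf w\odot\mathbf y_{n-1}+\mathbf Vu_n+\mathbf b)+\alpha\mathbf y_{n-1}],\\
\mathbf y_n&=\mathbf y_{n-1}+\Delta t\,\hat\sigma(\mathbf c)\odot\mathbf z_n,\qquad o_n=\omega_0+\langle\boldsymbol\omega,\mathbf y_n\rangle .
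\end{aligned}\tag{1}
$$

Here $1\le n\le N$, $\mathbf y_0=\mathbf z_0=0$, and $\hat\sigma$ is the logistic function. The hyperparameters $\Delta t>0$ and $\alpha$ are fixed, and all other parameters are trainable. Except in Proposition 3.4, the inputs are scalars $u_n\in[-1,1]$.

For one neuron with parameters $w,v,b,c$, put

$$h=\Delta t\,\hat\sigma(c),\qquad \lambda=2-\alpha h^2,\qquad \mu=-h^2w,\qquad x_n=vu_n+b .$$

Writing $y_n=-h^2q_n$ and eliminating $z_n$ gives

$$q_n=\lambda q_{n-1}-q_{n-2}+\sigma(A_n),\qquad A_n=x_n+\mu q_{n-1},\qquad q_0=q_{-1}=0.\tag{2}$$

If $\alpha>0$, the pair $(\lambda,\mu)$ ranges over $(2-\alpha\Delta t^2,2)\times\mathbb R$.

A *causal map* is a tuple $\Phi=(\Phi_3,\dots,\Phi_N)$ with $\Phi_n\in C([-1,1]^n)$. The first two inputs are used, but the first two outputs are not prescribed. We call (1) *universal at length $N$* if its outputs $(o_3,\dots,o_N)$, over all widths and weights, are uniformly dense in the causal maps.

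An activation is *admissible* if it is continuous on $\mathbb R$ and $C^\infty$ outside a finite set. It is *algebraic* if $Q(t,\sigma(t))=0$ on $\mathbb R$ for some nonzero polynomial $Q(t,Y)$. For example, ReLU is algebraic with $Q=Y(Y-t)$.

### 2.1 Motivation and background

A feedforward neuron $\sigma(\langle\mathbf v,u\rangle+b)$ has one weight per input. Differentiating in these weights produces every monomial, which gives a standard proof of universality (Mhaskar, 1996; Pinkus, 1999). The neuron (2) has a single input weight, and the same operation gives only

$$\frac1{r!}\,\partial_v^rq_n\Big|_{v=0}=\sum_{|\gamma|=r}\frac{\partial_x^\gamma q_n(b,\dots,b)}{\gamma!}\,u^\gamma .\tag{3}$$

The number of monomials in (3) grows like $r^{n-1}$. We have to separate them using only the three parameters $\lambda,\mu,b$.

### 2.2 Comparison with related work

The closest result is that of Lanthaler et al. (2023). It covers continuous time and several input channels, uses three layers, and assumes $\sigma\in C^\infty$ with $\sigma(0)=0$ and $\sigma'(0)=1$. For the discrete network with scalar inputs, we reduce the depth to one and identify the activations for which this is possible. Echo state networks are also universal with a linear readout (Grigoryeva & Ortega, 2018), but their neurons are coupled.

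Khalife & Basu (2023) separate piecewise polynomial activations from tanh and related functions, by showing that graph neural networks of bounded size distinguish different trees in the two cases. Our separation concerns approximation at unbounded width and is an exact criterion.

Several ideas in the proofs are classical. The dimension count follows Lipshitz (1988), and the treatment of kinks by complex powers follows Bernstein (1972). Lemma A.1 adapts the Baire argument of Corominas and Sunyer Balaguer for polynomials (see Pinkus, 1999). Lemma B.2 is a formal analogue of a theorem of Steinmetz (1980) on compositions of entire functions. The scaling in Lemma B.4 is inspired by the anti-integrable limit of Aubry & Abramovici (1990).

## 3. Rigorous analysis of one-layer UnICORNN

**On the criterion for universality.** Our main result is the following.

**Theorem 3.1.** *Let $\alpha>0$, let $\sigma$ be admissible, and let $N\ge5$. For scalar inputs, the following are equivalent.*

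1. *The RNN (1) is universal at length $N$.*
2. *Its final outputs $o_N$ are dense in $L^1([-1,1]^N)$.*
3. *The activation $\sigma$ is not algebraic.*

Under these assumptions, universality at length five therefore implies universality at every greater length. The criterion gives the following examples.

| Universal | Not universal |
|---|---|
| tanh, logistic, arctan | $t/\sqrt{1+t^2}$, softsign, hard tanh |
| ELU, GELU, SiLU, softplus | ReLU, leaky ReLU, hard swish |
| sine, Gaussian | rational functions, splines with finitely many knots |

The first statement clearly implies the second. The remaining implications are the next two propositions.

**On approximation with non-algebraic activations.**

**Proposition 3.2.** *Let $\alpha>0$ and $N\ge3$, and let $\sigma$ be admissible and not algebraic. For scalar inputs, every causal map whose components are polynomials of degree at most $r$ is a uniform limit of networks (1) of width*

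$$m=N\binom{N+r}{N}.$$

*Consequently, (1) is universal at length $N$. If all $\Phi_n$ are $C^k$ with $k\ge1$, then for every $m\ge1$,*

$$\inf_{\text{width }m}\ \max_{3\le n\le N}\|\Phi_n-o_n\|_\infty\le C_{k,N}\,m^{-k/N}\max_n\|\Phi_n\|_{C^k}.\tag{4}$$

*These statements remain true under the constraint $\|\mathbf w\|_\infty,\|\mathbf V\|_\infty\le\delta$, for any $\delta>0$.*

The proof occupies Appendices **A** to **C**. The exponent in (4) equals the one obtained by Mhaskar (1996) for feedforward networks with a separate weight for every input.

The proposition also applies to sampled signals. Let $\Psi$ be a continuous causal operator on $C([0,1])$, and let $K$ be a compact set of signals bounded by $1$. Let $I_Nu$ interpolate the samples $u(n/N)$, $n\ge1$, linearly and be constant on $[0,1/N]$. Then $\Psi(I_Nu)\to\Psi(u)$ uniformly on $K$, and the values $\Psi(I_Nu)(n/N)$ form a causal map. Thus one layer with $\Delta t=1/N$ and $N$ large approximates $\Psi$ on $K$ at all grid times with $n\ge3$.

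**On the lower bound for algebraic activations.**

**Proposition 3.3.** *Let $\sigma$ be continuous and algebraic, and let $N\ge5$. There are a monomial $u^\gamma$ in the last five scalar inputs and a constant $c_0>0$, depending only on $\sigma$ and $N$, such that*

$$\|u^\gamma-o_N\|_{L^1([-1,1]^N)}\ge c_0$$

*for every network (1), whatever its width, weights and hyperparameters.*

This is proved in Appendix **D**. As the target involves only the last five inputs, the obstruction is unrelated to long memory.

**On several input channels.** The restriction to scalar inputs is necessary, and the loss for vector inputs can be described exactly.

**Proposition 3.4.** *Let $\alpha,N,\sigma$ be as in Proposition 3.2, and let $u_n\in[-1,1]^d$. A continuous causal map is a uniform limit of networks (1) if and only if each $\Phi_n$ satisfies*

$$\big(\partial_{u_k^i}\partial_{u_l^j}-\partial_{u_k^j}\partial_{u_l^i}\big)\Phi_n=0,\qquad k,l\le n,\quad i,j\le d,\tag{5}$$

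*in the sense of distributions on the open cube.*

The proof is in Appendix **E**. Equations of the form (5) go back to John (1938). For $d\ge2$, they exclude the signed area $u_1^1u_2^2-u_1^2u_2^1$.

## 4. Discussion

We have determined when the stacking in UnICORNN can be removed without losing universality, for admissible activations, $\alpha>0$ and $N\ge5$. With the original tanh activation, it can be removed exactly when there is one input channel. The criterion does not depend on the shape of the activation: replacing tanh by any rational approximation destroys universality, although the resulting error floor may be small.

The results concern approximation only. Our construction uses divided differences and gives no bound on the readout weights, so it does not contradict the practical benefit of depth. The positive direction needs $\lambda$ to vary. We do not settle the criterion for $\alpha=0$, for a frozen time step, or for the underlying ODE. We also leave open the lengths below five for algebraic activations, and activations with infinitely many non-smooth points.

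---

# Supplementary Material

## A. Algebraic Taylor series

A formal power series in $t$ is called algebraic if it is algebraic over the rational functions, and transcendental otherwise.

**Lemma A.1.** *Let $\sigma$ be smooth on an open interval $I$, with an algebraic Taylor series at every point. Then $Q(t,\sigma(t))=0$ on $I$ for some polynomial $Q\ne0$.*

*Proof.* Put $\ell_j(x)Q=\frac{d^j}{dt^j}Q(t,\sigma(t))\big|_{t=x}$, and let $J_x\subset\mathbb R[t,Y]$ be the common kernel of all the $\ell_j(x)$. This is a nonzero prime ideal that meets $\mathbb R[t]$ only in $0$. Hence it is generated by an irreducible polynomial, and $J_x\subset J_y$ implies $J_x=J_y$.

Let $S\subset I$ be the relatively closed set of points near which $J_x$ is not constant. It suffices to show that $S$ is empty. On a component of $I\setminus S$, the ideal $J_x$ is constant. By continuity it is contained in, and therefore equal to, the ideal at each endpoint that lies in $I$.

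Suppose that $S\ne\emptyset$, and let $J_x^D$ be the part of $J_x$ of degree at most $D$. Its dimension is upper semicontinuous in $x$. By Baire's theorem, there are $D$ and an open interval $I'$ meeting $S$ such that $J_x^D\ne0$ on $S\cap I'$. Choose $x_0\in S\cap I'$ where the dimension is least. After shrinking $I'$ around $x_0$, the dimension is constant on $S\cap I'$. By the previous paragraph, it is then constant on $I'$.

The spaces $J_x^D$ thus form a smooth vector bundle near $x_0$. If $Q_x$ is a smooth section, differentiating $\ell_j(x)Q_x=0$ and using $\ell_j'=\ell_{j+1}$ gives $\partial_xQ_x\in J_x^D$. Hence $J_x^D$ is constant near $x_0$. It contains a generator of $J_x$, so $J_x$ is constant there too. This contradicts $x_0\in S$. ∎

## B. Independence of the input derivatives

In this appendix, $\sigma\in\mathbb C[[t]]$ is a transcendental formal series. We run (2) with formal inputs, differentiate in $x$, and then set all $x_k=b$. This makes $A_k$, $q_k$ and their $x$-derivatives elements of

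$$\mathcal S=\mathbb C[\lambda][[\mu,b]].$$

Since $A_k\in b+\mu\mathcal S$, the composition $f(A_k)$ is defined for every $f\in\mathbb C[[t]]$.

**Proposition B.1.** *For each $r\ge0$, the elements $\partial^\gamma q_n\in\mathcal S$ with $3\le n\le N$, $\gamma\in\mathbb N^n$ and $|\gamma|=r$ are linearly independent over $\mathbb C$.*

### B.1 On separating the time steps

Let $\mathcal R=\mathbb C[t,\sigma,\sigma',\dots]$ and $\mathcal S_0=\mathbb C[\lambda,\mu,b]$. Let $\mathcal S_k$ be the ring generated by $\mathcal S_{k-1}$ and all $f(A_k)$ with $f\in\mathcal R$. By the chain rule, $A_k$ and its derivatives lie in $\mathcal S_{k-1}$, while $q_k$ and its derivatives lie in $\mathcal S_k$.

**Lemma B.2.** *If $f_1,\dots,f_l\in\mathcal R$ are linearly independent over $\mathbb C[t]$, then $f_1(A_k),\dots,f_l(A_k)$ are linearly independent over $\mathcal S_{k-1}$.*

*Proof.* For $k=1$ we have $A_1=b$, and it suffices to compare coefficients in $\lambda$ and $\mu$.

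For $k\ge2$, substitute $\lambda=\epsilon^{-1}$ and $\mu=s\epsilon^{k-2}$. This substitution is injective on $\mathcal S$. Put $B=\mathbb C[[b]][s]$. Induction in (2) gives, for $1\le j<k$,

$$A_j\in b+\epsilon B[[\epsilon]],\qquad \epsilon^{j-1}q_j\in\sigma(b)+\epsilon B[[\epsilon]].$$

Thus every element of $\mathcal S_{k-1}$ becomes a Laurent series in $\epsilon$ with coefficients in $B$. Moreover, $A_k\equiv b+s\sigma(b)$ modulo $\epsilon$.

A nontrivial relation over $\mathcal S_{k-1}$ would give, at the lowest order in $\epsilon$,

$$\sum_iR_i(b,s)\,f_i(b+s\sigma(b))=0,$$

with $R_i\in B$ not all zero. After multiplication by a power of $\sigma(b)$, we can write the coefficients as $\tilde R_i(b,b+s\sigma(b))$ with $\tilde R_i\in\mathbb C[[b]][t]$. The substitution $t=b+s\sigma(b)$ is injective on $\mathbb C[[b,t]]$, as one sees by expanding in $t-b$ and using $\sigma\ne0$. Hence $\sum_i\tilde R_i(b,t)f_i(t)=0$. The coefficient of some power of $b$ is a nontrivial relation over $\mathbb C[t]$, a contradiction. ∎

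A *jet* is a $\mathbb C$-algebra homomorphism $\phi:\mathcal R\to\mathbb C$. It assigns values to $t,\sigma,\sigma',\dots$ that respect all polynomial relations among them.

A *configuration* consists of complex numbers $\lambda$ and $\mu\ne0$ and jets $\phi_1,\dots,\phi_n$ whose values $t_k=\phi_k(t)$ and $Y_k=\phi_k(\sigma)$ satisfy

$$\mu Y_k=\lambda(t_1-t_k)+t_{k+1}+t_{k-1}-2t_1,\qquad1\le k<n,\quad t_0:=t_1.\tag{6}$$

This is (2) with $b=t_1$, $A_k=t_k$ and $\sigma(A_k)=Y_k$.

**Lemma B.3.** *For every configuration, there is a homomorphism $\mathcal S_n\to\mathbb C$ that takes the given values at $\lambda$ and $\mu$, and sends $f(A_k)$ to $\phi_k(f)$ for all $f\in\mathcal R$ and $k\le n$.*

*Proof.* Regard $\mathcal S_{k-1}$ as a $\mathbb C[t]$-algebra through $t\mapsto A_k$. The natural map

$$\mathcal S_{k-1}\otimes_{\mathbb C[t]}\mathcal R\longrightarrow\mathcal S_k$$

is onto. Finitely generated $\mathbb C[t]$-submodules of $\mathcal R$ are torsion-free, hence free. Every tensor can therefore be written as $\sum_i R_i\otimes f_i$ with the $f_i$ independent over $\mathbb C[t]$, and Lemma B.2 shows that the map is injective.

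Consequently, a homomorphism on $\mathcal S_{k-1}$ can be extended by $\phi_k$ whenever it sends $A_k$ to $t_k$. Starting from $b\mapsto t_1$, equation (6) guarantees this at each step. ∎

Thus an identity among the derivatives of (2) survives when step $k$ uses the different activation $\sum_j\phi_k(\sigma^{(j)})(t-t_k)^j/j!$.

### B.2 On a limit in which the neuron is a ridge function

Suppose that Proposition B.1 fails, and let $n\ge3$ be the largest time occurring in a nontrivial relation. By (2), the relation reads

$$P(\partial)[\sigma(A_n)]+E=0.\tag{7}$$

Here $P\ne0$ is a homogeneous polynomial of degree $r$ in $n$ variables, and $E$ is a polynomial in $\lambda$, $\mu$ and the $\sigma^{(j)}(A_k)$ with $k<n$.

**Lemma B.4.** *Let $\sigma_*$ be holomorphic and not a polynomial on a disc $U$. Suppose that, for all large real $\lambda$ and all $s\in U$, there is a configuration with $t_n=s$ and $\phi_n(\sigma^{(j)})=\sigma_*^{(j)}(s)$, with the following properties.*

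*(a) The number $\mu$ and the values $\phi_k(\sigma^{(j)})$, $k<n$, extend holomorphically in $s$ to $|s|\le\sqrt\lambda$, where each is bounded by a power of $\lambda$.*

*(b) For $k<n$ and each $j\ge1$, uniformly in $s\in U$,*

$$\mu\phi_k(\sigma^{(j)})=O(\lambda^{\beta_k}),\qquad\mu\phi_k(\sigma')=\lambda^{\beta_k}(a_k+o(1)).$$

*Here the $a_k$ do not depend on $s$, $\beta_1\in\{0,1\}$, and $\beta_2=\dots=\beta_{n-1}=\beta\in(0,1]$.*

*Put $\chi=1$ if $\beta=1$ and $\chi=0$ otherwise. Define*

$$\nu_k=\beta_k+n-1-k,\quad\bar p_k=a_k\prod_{k<j<n}(1+\chi a_j)\quad(k<n),\qquad\nu_n=0,\quad\bar p_n=1.\tag{8}$$

*Let $P^*$ be the sum of the terms of $P$ of largest weight $\nu\cdot\gamma$. Then $P^*(\bar p)=0$.*

*Proof.* By Lemma B.3, identity (7) holds for these configurations. Substitute $x_k=t_1+\lambda^{-\nu_k}\xi_k$, with formal variables $\xi_k$, and put

$$Z_k=\lambda^{n-1-k}\mu\,(q_k-q_k|_{\xi=0}).$$

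For $k<n$, recursion (2) becomes

$$Z_k=Z_{k-1}-\lambda^{-2}Z_{k-2}+\sum_{j\ge1}\lambda^{-(j-1)\nu_k}\,\frac{\mu\phi_k(\sigma^{(j)})}{j!\,\lambda^{\beta_k}}\,\big(\xi_k+\lambda^{\beta_k-1}Z_{k-1}\big)^j .$$

Since $n\ge3$, we have $\nu_k>0$ for all $k<n$. The terms with $j\ge2$ therefore vanish as $\lambda\to\infty$. By induction, $Z_k$ converges coefficientwise to $\bar Z_k=(1+\chi a_k)\bar Z_{k-1}+a_k\xi_k$, where $\bar Z_0=0$. Hence

$$A_n=s+\xi_n+Z_{n-1}\longrightarrow s+\bar p\cdot\xi .$$

If $W\ge0$ denotes the weight of $P^*$, it follows that

$$\lambda^{-W}P(\partial_x)[\sigma_*(A_n)]\big|_{\xi=0}\longrightarrow P^*(\bar p)\,\sigma_*^{(r)}(s),$$

locally uniformly on $U$.

By (a), $E=O(\lambda^C)$ on $|s|\le\sqrt\lambda$ for some $C$. Cauchy's estimate gives $\partial_s^lE\to0$ on $U$ for $l>2C$. Dividing (7) by $\lambda^W$, differentiating $l$ times in $s$ and passing to the limit, we obtain $P^*(\bar p)\sigma_*^{(r+l)}\equiv0$. As $\sigma_*$ is not a polynomial, the claim follows. ∎

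### B.3 Proof of Proposition B.1

We derive a contradiction from (7) in three cases, which cover all possibilities.

**Case 1: $1,\sigma,\sigma',\dots$ are linearly independent over $\mathbb C[t]$.**

Let $p=\nabla_xA_n$. By the chain rule, (7) is a combination of $1,\sigma(A_n),\dots,\sigma^{(r)}(A_n)$ over $\mathcal S_{n-1}$, and the last coefficient is $P(p)$. Lemma B.2 gives $P(p)=0$.

The series $\sigma'$ is transcendental, since all derivatives of an algebraic series lie in one finite extension of $\mathbb C(t)$. Applying Lemma B.2 to the powers of $\sigma'$ shows that the elements $D_k=\mu\sigma'(A_k)$, $k<n$, are algebraically independent over $\mathbb C(\lambda)$.

Differentiating (2) gives $p_n=1$ and $p_k=D_k\Gamma_k$ for $k<n$. Here $\Gamma_k$ is a polynomial in $\lambda,D_{k+1},\dots,D_{n-1}$ that is monic in $\lambda$. By downward induction, each $D_k$ lies in $\mathbb C(\lambda,p_1,\dots,p_{n-1})$. Thus $p_1,\dots,p_{n-1}$ are algebraically independent. Since $P$ is homogeneous, $P(p)=0$ forces $P=0$.

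**Case 2: $\sigma'$ is algebraic.**

Algebraic series converge, so $\sigma$ is holomorphic on a disc $U$ around $0$. It is transcendental over $\mathcal R'=\mathbb C[t,\sigma',\sigma'',\dots]$, so $\mathcal R$ is a polynomial ring in $\sigma$ over $\mathcal R'$. We therefore obtain a jet by evaluating $\mathcal R'$ at any point of $U$ and giving $\sigma$ an arbitrary value.

Choose $t_1,\dots,t_{n-1}\in U$, put $\mu=\lambda$ and $\sigma_*=\sigma$, and define the $Y_k$ by (6). Lemma B.4 applies with all $\beta_k=1$ and $a_k=\sigma'(t_k)$. Since $\sigma'$ is not constant, the $a_k$ vary independently over open sets. By the triangular form of (8), the points $(\bar p_1,\dots,\bar p_{n-1})$ cover an open set. Hence $P^*=0$, a contradiction.

**Case 3: $1,\sigma,\sigma',\dots$ are linearly dependent over $\mathbb C[t]$, and $\sigma'$ is transcendental.**

*Step 1: large jets.* Differentiating the dependence shows that $\sigma$ solves a nonzero homogeneous linear ODE with polynomial coefficients. Let $L(t)$ be its leading coefficient, and choose $d_0$ larger than the degree of every polynomial solution.

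The ring $\mathcal R[1/(L\sigma^{(d_0)})]$ is a finitely generated domain. Its complex points form an irreducible affine variety $M$ of jets. As $t$ and $\sigma'$ are algebraically independent, the image of $(t,\sigma'):M\to\mathbb C^2$ contains a nonempty Zariski open set. Some fibre $\{t=\bar t\}$ thus contains an irreducible curve on which $\sigma'$ is not constant. On the smooth completion of this curve, $\sigma'$ has a pole. A local parameter at the pole gives jets $\phi^\epsilon$, for small $\epsilon\ne0$, that depend meromorphically on $\epsilon$.

The map

$$f\longmapsto\sum_j\phi^\epsilon(f^{(j)})\frac{(t-\bar t)^j}{j!}$$

is a ring homomorphism on $\mathcal R$ that fixes $t$ and commutes with differentiation. The image $\sigma_\epsilon$ of $\sigma$ therefore solves the same ODE. It converges on a disc $U$ around $\bar t$ on which $L\ne0$, and its derivatives at any point of $U$ form a jet. It is not a polynomial, because $\sigma_\epsilon^{(d_0)}(\bar t)\ne0$.

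Expanding in a fundamental system of the ODE gives

$$\sigma_\epsilon=\epsilon^{-e_0}(\eta+O(\epsilon)),\qquad\sigma_\epsilon'=\epsilon^{-e_1}(\psi+O(\epsilon)),\qquad1\le e_1\le e_0,$$

with nonzero holomorphic functions $\eta,\psi$. All higher derivatives are $O(\epsilon^{-e_1})$. Replace $U$ by a smaller disc on whose closure $\eta\psi\ne0$. Put $\beta=e_1/e_0$ and $g=\psi/\eta^\beta$.

For $t\in U$ and large $|Y|$, the equation $\sigma_\epsilon(t)=Y$ has a solution $\epsilon\sim(\eta(t)/Y)^{1/e_0}$ that is holomorphic in $Y^{-1/e_0}$. We obtain jets $\phi_{t,Y}$ with values $t$ and $Y$ such that

$$\phi_{t,Y}(\sigma^{(j)})=O(|Y|^\beta)\quad(j\ge1),\qquad\phi_{t,Y}(\sigma')=Y^\beta(g(t)+o(1)).\tag{9}$$

*Step 2: configurations.* Let $\sigma_*=\sigma_\epsilon$ for a fixed small $\epsilon\ne0$, so that $\sigma_*\sigma_*'\ne0$ on $U$. Take disjoint discs $U_1,U_2\subset U$, and let $t_1\in U_1$ and $t_2,\dots,t_{n-1}\in U_2$. Fix holomorphic branches of the fractional powers below.

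Let $\phi_1$ and $\phi_n$ be the jets of $\sigma_*$ at $t_1$ and at $s$. Put $\mu=(t_2-t_1)/\sigma_*(t_1)$, so that (6) holds for $k=1$. For $2\le k<n$, define $Y_k$ by (6) and set $\phi_k=\phi_{t_k,Y_k}$. Uniformly for $|s|\le\sqrt\lambda$,

$$Y_k=\frac{\lambda(t_1-t_k)}\mu\big(1+O(\lambda^{-1/2})\big).$$

By (9), Lemma B.4 applies with $\beta_1=0$ and

$$a_1=\mu\sigma_*'(t_1),\qquad a_k=\mu\Big(\frac{t_1-t_k}\mu\Big)^\beta g(t_k)\quad(2\le k<n).$$

Since $P^*$ is weighted homogeneous, it vanishes at every point $p=(\tau^{\nu_k}\bar p_k)_{k\le n}$ with $\tau$ near $1$. It remains to show that the points $(p_1,\dots,p_{n-1})$ cover an open set.

*Step 3: the coordinates $p_2,\dots,p_{n-1}$.* The function $t\mapsto(t_1-t)^\beta g(t)$ is constant for at most one value of $t_1$. Fix any other $t_1$, and fix $t_2$. Then $a_3,\dots,a_{n-1}$ vary independently, so $(\bar p_3,\dots,\bar p_{n-1})$ covers an open set. Telescoping in (8) gives

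$$p_2=a_2\Big(\tau^{\nu_2}+\chi\sum_{k=3}^{n-1}\tau^{\nu_2-\nu_k}p_k\Big).$$

With $p_3,\dots,p_{n-1}$ held fixed, this is not constant in $\tau$, because $a_2\ne0$ and all the $\nu_k$ involved are positive. Hence the map $(\tau,t_3,\dots,t_{n-1})\mapsto(p_2,\dots,p_{n-1})$ has full rank generically.

*Step 4: the coordinate $p_1$.* Put $\varrho=\nu_1/\nu_2$. We claim that $\kappa=p_1/p_2^\varrho$ is a nonconstant function of $(t_1,t_2)$ alone.

If $\beta<1$, then $\chi=0$ and $\varrho>1$. We find

$$\kappa=\frac{a_1}{a_2^\varrho}=C(t_1)\,(t_2-t_1)^{1-\varrho}g(t_2)^{-\varrho},\qquad C(t_1)\ne0 .$$

This is constant in $t_2$ for at most one value of $t_1$.

If $\beta=1$, then $\chi=\varrho=1$ and $g=\eta'/\eta$. We find

$$\kappa=\frac{a_1(1+a_2)}{a_2}=\frac{\sigma_\epsilon'(t_1)}{\sigma_\epsilon(t_1)}\Big(t_2-t_1-\frac{\eta(t_2)}{\eta'(t_2)}\Big).$$

Suppose that this equals a constant $\kappa_\epsilon$ along a sequence $\epsilon\to0$. Then $\eta/\eta'=t-t_*$ for some $t_*$, and

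$$(t_*-t)\sigma_\epsilon'=\kappa_\epsilon\sigma_\epsilon .$$

Letting $\epsilon\to0$ gives $\kappa_\epsilon\to-1$. Eigenfunctions of $(t_*-t)\frac d{dt}$ with distinct eigenvalues are linearly independent, and the $\sigma_\epsilon$ lie in a finite-dimensional space. Thus $\kappa_\epsilon$ takes finitely many values and eventually equals $-1$. Then $\sigma_\epsilon$ is affine, contrary to Step 1. The claim therefore holds once $\epsilon$ is small enough.

By Steps 3 and 4, the map $(\tau,t_1,\dots,t_{n-1})\mapsto(\kappa,p_2,\dots,p_{n-1})$ has full rank generically. So does the map to $(p_1,\dots,p_{n-1})$. Hence $P^*=0$, a contradiction. ∎

## C. Proof of Proposition 3.2

If all Taylor series of $\sigma$ at its smooth points were algebraic, Lemma A.1 would give a polynomial equation on each of finitely many intervals. The product of these polynomials would show that $\sigma$ is algebraic. Hence $\sigma$ is smooth near some point where its Taylor series is transcendental. After shifting the bias, this point is $0$.

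Restrict $\lambda$ to a compact subinterval of $(2-\alpha\Delta t^2,2)$ of positive length, and take $\mu,v,b$ small. Then $w$ is small as well, and all the $A_n$ stay in a region where $\sigma$ is smooth.

Let $\mathcal P_j$ be the space of causal maps whose components are homogeneous polynomials of degree $j$. Its dimension $m_j$ is nondecreasing in $j$, and

$$m_r\le\sum_{n=1}^N\binom{n+r-1}r=\binom{N+r}{r+1}.$$

For $\vartheta=(\lambda,\mu,b)$, put

$$H_j(\vartheta)=\frac1{j!}\,\partial_v^j(q_3,\dots,q_N)\big|_{v=0}\in\mathcal P_j .$$

By (3) and Proposition B.1, the coordinates of $H_j$ have linearly independent Taylor series in $\mathcal S$. The determinant $\det[H_j(\vartheta_1),\dots,H_j(\vartheta_{m_j})]$ therefore has a nonzero Taylor series in the $(\mu_i,b_i)$, with coefficients polynomial in the $\lambda_i$. So does the product of these determinants over $0\le j\le r$. We can thus choose $\vartheta_1,\dots,\vartheta_{m_r}$, with arbitrarily small $\mu_i$ and $b_i$, such that the $H_j(\vartheta_i)$ span $\mathcal P_j$ for every $j\le r$.

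For each $\vartheta_i$, take $r+1$ neurons with $v=0,\epsilon,\dots,r\epsilon$. As $\epsilon\to0$, their divided differences converge uniformly to $H_0(\vartheta_i),\dots,H_r(\vartheta_i)$. The number of neurons is

$$(r+1)m_r\le N\binom{N+r}N .$$

This proves the first assertion, including the constraint on the weights. Universality follows from the Weierstrass theorem. By Jackson's theorem, a $C^k$ function on the cube is within $C_{k,N}r^{-k}$ times its $C^k$ norm of a polynomial of degree at most $r$, for $r\ge1$. Taking $r$ of order $m^{1/N}$ gives (4), with small $m$ covered by the zero network. ∎

## D. Proof of Proposition 3.3

A continuous function whose graph lies on an algebraic curve follows a single branch on each of finitely many intervals, so it is semialgebraic. Hence $f(u,\theta)=q_N$, with $\theta=(\lambda,\mu,v,b)$, is continuous and semialgebraic on $\mathbb R^{N+4}$. It therefore satisfies $Q(u,\theta,f)=0$ for a nonzero squarefree polynomial $Q(u,\theta,Y)$, of degree $e\ge1$ in $Y$.

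The polynomials $Q$ and $\partial_YQ$ are coprime over $\mathbb R(u,\theta)$. Put $F=(1,f,\dots,f^e)^\top$. Implicit differentiation, Bézout's identity and reduction modulo $Q$ give a nonzero polynomial $G(u,\theta)$ and polynomial matrices $M_i(u,\theta)$ such that, off $\{G=0\}$, the function $f$ is analytic and

$$\partial_{u_i}F=G^{-1}M_iF .$$

Replacing $G$ by $G^2$ and $M_i$ by $GM_i$, we may assume $G\ge0$.

Let $\gamma$ range over the multi-indices in the last five inputs with $1\le|\gamma|\le k$. By induction, off $\{G=0\}$,

$$\partial_u^\gamma(G^\zeta f)=G^{\zeta-k}\,R_\gamma(\zeta,u,\theta)\,F,$$

where $R_\gamma$ is a polynomial row vector of degree at most $Ck$ in $\theta$, and $C$ is independent of $k$. Over the field $\mathbb R(\zeta,u)$, these vectors lie in a space of dimension at most $(e+1)\binom{Ck+4}4$. There are $\binom{k+5}5-1$ of them, so they are linearly dependent for large $k$. Clearing denominators yields an operator

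$$\mathcal L_\zeta=\sum_\gamma\ell_\gamma(\zeta,u)\,\partial_u^\gamma$$

with $\mathcal L_\zeta(G^\zeta f)=0$ off $\{G=0\}$. Its coefficients are polynomials that do not involve $\theta$. After dividing by a power of $\zeta$, we have $\mathcal L_0\ne0$.

A $u$-derivative of $G^\zeta f$ of order $j$ is locally $O(G^{\zeta-j})$ off $\{G=0\}$. For real $\zeta>k$, the function $G^\zeta f$ is therefore $C^k$ in $u$, and its derivatives up to order $k$ vanish on $\{G=0\}$. For every test function $\varphi$ on the open cube, integration by parts gives

$$\int G^\zeta f\;\mathcal L_\zeta^*\varphi\,du=0,$$

where $\mathcal L_\zeta^*$ is the formal transpose. The left side is holomorphic for $\operatorname{Re}\zeta>0$, so it vanishes on that half-plane. Letting $\zeta\downarrow0$ gives

$$\int f\,\mathcal L_0^*\varphi\,du=0\tag{10}$$

whenever $G(\cdot,\theta)\not\equiv0$. Such $\theta$ are dense, so (10) holds for all $\theta$ by continuity. Since $\mathcal L_01=0$, it also holds with $f$ replaced by any output $o_N$.

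Choose $\gamma$ of least order with $\ell_\gamma(0,\cdot)\ne0$. Then $\mathcal L_0u^\gamma=\gamma!\,\ell_\gamma(0,u)\not\equiv0$, and we can choose $\varphi$ with $\int\varphi\,\mathcal L_0u^\gamma\,du=1$. Consequently,

$$1=\int(u^\gamma-o_N)\,\mathcal L_0^*\varphi\,du\le\|\mathcal L_0^*\varphi\|_\infty\,\|u^\gamma-o_N\|_{L^1}.\qquad∎$$

## E. Proof of Proposition 3.4

At time $n$, each neuron is a continuous function of $\langle v,u_1\rangle,\dots,\langle v,u_n\rangle$ for some $v\in\mathbb R^d$. Smooth functions of this form satisfy (5) by the chain rule. Distributional solutions are preserved under linear combinations and uniform limits, so (5) is necessary.

For the converse, apply Proposition 3.2 to the scalar inputs $\langle v,u_k\rangle$ with $\|v\|_1\le1$. It follows that the closure of the networks contains every causal map with a single nonzero component of the form $\langle X,u\rangle^r$, where $X$ is a real $n\times d$ matrix of rank one.

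We now use the duality argument of Lin & Pinkus (1993). A homogeneous polynomial $R$ of degree $r$ satisfies $R(\partial)\langle X,u\rangle^r=r!\,R(X)$. The polynomials that vanish on all rank-one matrices form the ideal generated by the $2\times2$ minors, and these minors are the symbols of (5). Hence the powers $\langle X,u\rangle^r$ span all homogeneous polynomial solutions of (5) of degree $r$.

It remains to approximate a continuous solution by polynomial ones. By dilation and mollification, we may assume that it is a smooth solution on a slightly larger open cube. The Ehrenpreis–Malgrange approximation theorem states that, on a convex open set, linear combinations of exponential-polynomial solutions of a homogeneous linear system with constant coefficients are dense in its smooth solutions (Hörmander, 1990, §7.6). Such combinations are entire, and the homogeneous terms of their Taylor series again solve (5). Truncating these series and taking real parts completes the proof. ∎
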